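# A Polylogarithmic Strong Approximation for Strongly Rayleigh Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite point process is *strongly Rayleigh* if the generating polynomials of its counts do not vanish when all variables lie in the upper half-plane. Examples include independent arrivals with arbitrary laws, scheduled arrivals with unpunctuality, both of these conditioned on the number of arrivals, and determinantal processes with Hermitian kernels of finite rank. We couple the counting function of any such process with at most $n$ points on the line to the Gaussian process with the same mean and covariance. The uniform error is $O((\log n)^{5/2})$ with high probability. The constants are absolute, and no stationarity, mixing, smoothness or lower bound on the variance is needed. The workload of a single-server queue with such traffic and bounded, independent service requirements is equally close to a reflected Gaussian process, in all load regimes at once. These results follow from a Gaussian coupling for linear images of strongly Rayleigh vectors whose error does not depend on the dimension of the image. An error of order $\log n$ is unavoidable, and we do not determine the best exponent.

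*MSC:* Primary 60F17, 60K25; secondary 60G55, 90B22.

## 1. Introduction

In 1975, Komlós, Major and Tusnády (KMT) [17] showed that the counting function of $n$ i.i.d. points can be constructed within $O(\log n)$ of a Gaussian process. Strong approximations of this kind became a basic tool for time-varying queues [20]. The fluctuations of such a queue change their order of magnitude as it moves between underload, critical load and overload. A weak limit describes one order of magnitude at a time, whereas a coupling describes all those that exceed its error.

Honnappa, Jain and Ward [15] introduced *transitory* queues, which serve a finite population. Their framework assumes that the traffic has a Gaussian limit. They examine this assumption separately for independent arrival epochs (the general $\Delta_{(i)}$ model), conditioned renewal traffic and scheduled traffic, and they remark on the similarity of the answers. They also ask for a strong approximation of conditioned traffic, where independent increments are lost. For a conditioned Poisson process, the order statistics property reduces this question to the KMT theorem. That reduction fails when customers have different laws or interact.

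We show that one algebraic property of the traffic suffices for a strong approximation. It is the strong Rayleigh property of Borcea, Brändén and Liggett [5]. Independent, scheduled and conditioned Poisson traffic all have it. It survives no-shows, random delays and conditioning on the number of arrivals. It also holds for models with long-range dependence and no underlying independent customers. We prove three results.

(i) *Vectors.* Let $X\in\{0,1\}^d$ be strongly Rayleigh, and let $V$ be a matrix whose columns have Euclidean length at most one. Then $VX$ can be coupled with its Gaussian counterpart so that the error in every unit direction has $L^p$ norm $O(p\sqrt{\log d})$. The number of rows of $V$ and the covariance of $X$ are arbitrary (Theorem 1).

(ii) *Traffic.* The counting function of a strongly Rayleigh process with at most $n$ points in $\mathbb R^k$ is, with high probability, within $O_k((\log n)^{k+3/2})$ of the Gaussian process with the same mean and covariance. The points may carry bounded weights (Theorem 2).

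(iii) *Queues.* With strongly Rayleigh epochs and bounded, independent service requirements, the single-server workload is within $O((\log n)^{5/2})$ of a reflected Gaussian process, for every continuous capacity profile (Theorem 3).

To polylogarithmic accuracy, then, such a queue sees only the mean and covariance of its input. There are two limitations. Our exponent $5/2$ exceeds the KMT exponent $1$, and we do not cover conditioned renewal traffic with a general interarrival law.

### Literature Review

Chakraborty and Honnappa [8] obtained strong embeddings for transitory queues with i.i.d. arrival epochs by building on the KMT theorems. Weak limits for conditioned renewal traffic are considered further in [16]. Strong approximations under dependence, such as [2, 11], assume stationarity and a rate of decay of dependence. For sums of independent vectors, Zaitsev's coupling [26] has constants that grow polynomially with the dimension; see [7] for a recent comparison of such bounds.

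For strongly Rayleigh measures, multivariate central limit theorems were proved by Ghosh, Liggett and Pemantle [14] and by Michelen and Sahasrabudhe [22]. Pemantle and Peres [23] proved concentration inequalities, and Soshnikov [25] proved Gaussian limits for determinantal linear statistics. We know of no earlier pathwise Gaussian approximation with polylogarithmic error for this class.

The closest work in method is that of Eldan, Mikulincer and Zhai [13]. They use martingale embeddings to bound the quadratic Wasserstein distance for sums of independent vectors. We also represent the vector as a martingale, by Eldan's stochastic localization [12]. Without independence, there is no averaging over summands to control its quadratic variation. We instead correct the quadratic variation continuously by linear feedback, and bound the cost with an inequality for third cumulants. The feedback uses the Lyapunov equation from optimal transport between Gaussians [4]. The passage from vectors to counting functions uses a dyadic factorization that is standard in discrepancy theory [21].

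Section 2 describes the model. Section 3 states the approximations and derives their consequences for the queue. Section 4 gives traffic models that satisfy our hypothesis, and Section 5 lists open questions. The main proofs are in the Appendix.

## 2. The Transitory Queueing Model

At most $n$ customers arrive, at epochs $T_i\ge -T_0$, with service requirements $\nu_i\ge0$. The work that has arrived by time $t$ is
$$A(t)=\sum_i\nu_i\mathbf 1_{\{T_i\le t\}}.$$
If every $\nu_i$ equals one, this is the counting function. A single non-idling server has cumulative capacity $c(t)$, which is continuous and non-decreasing with $c(-T_0)=0$. For example, $c(t)=n\mu t_+$ describes a server that opens at time zero under population acceleration. The workload is
$$\mathcal W=\Phi(A-c),\qquad \Phi(x)(t)=x(t)+\sup_{-T_0\le s\le t}(-x(s))_+ .$$
The reflection map $\Phi$ is $2$-Lipschitz in the uniform norm.

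A *traffic of population $n$* on a Polish space $E$ is a random counting measure $\xi$ with $\xi(E)\le n$. Multiple points are allowed. We write $\Lambda=\mathbb E\xi$ and $\xi(f)=\int f\,d\xi$.

**Definition 1.** A polynomial is *stable* if it is non-zero whenever all its variables have positive imaginary part. A bounded random vector $X\in\mathbb Z_+^d$ is *strongly Rayleigh* (SR) if $\mathbb E\prod_a z_a^{X_a}$ is stable. It is *homogeneous* if $\sum_aX_a$ is constant. A traffic $\xi$ is SR if $(\xi(E_1),\dots,\xi(E_J))$ is SR for every finite Borel partition of $E$.

We use the following facts from [5, Sections 3 and 4].

- **(F1)** Stability is preserved by taking products, identifying variables, and multiplying variables by positive constants. It is also preserved by real specializations and locally uniform limits, unless the result is identically zero.
- **(F2)** An SR vector in $\{0,\dots,n\}^J$ has the law of the $J$ block sums of an SR vector in $\{0,1\}^{nJ}$.
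- **(F3)** An SR vector in $\{0,1\}^d$ is a marginal of a homogeneous SR vector in $\{0,1\}^{2d}$.
- **(F4)** An SR vector in $\{0,1\}^d$ has non-positively correlated coordinates, and remains SR when conditioned on its sum.

**Lemma 1.** *(i) Let $X\in\{0,1\}^d$ be homogeneous and SR, and put $w_{ab}=-\operatorname{Cov}(X_a,X_b)\ge0$ for $a\ne b$. For $f\in\mathbb R^d$,*
$$\operatorname{Var}(f\cdot X)=\sum_{a<b}w_{ab}(f_a-f_b)^2\le2\sum_af_a^2\operatorname{Var}X_a. \tag{1}$$
*(ii) If $\xi$ is an SR traffic, $f$ is bounded and measurable, and $B$ is Borel, then*
$$\operatorname{Var}\xi(f)\le2\Lambda(f^2),\qquad \mathbb Ee^{\xi(B)}\le e^{(e-1)\Lambda(B)}.$$

*Proof.* Homogeneity gives $\operatorname{Var}X_a=\sum_{b\neq a}w_{ab}$, which proves (i). For simple $f$, the variance bound in (ii) follows from (F2), (F3), (1) and $\operatorname{Var}X_a\le\mathbb EX_a$. Uniform approximation extends it to bounded $f$. The generating polynomial of $\xi(B)$ has only real roots. Hence $\xi(B)$ is distributed as a sum of independent Bernoulli variables, which gives the last bound. ∎

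### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. The letter $C$ denotes absolute constants, and $C_k$ denotes constants depending only on $k$. Inequalities in $\mathbb R^k$ are coordinatewise. Probability spaces are enlarged when necessary.

## 3. Performance Analysis

### 3.1. Strong Approximation of the Primitives

**Theorem 1 (Gaussian Coupling).** *Let $X\in\{0,1\}^d$ be SR, with $d\ge2$. Let $V$ be a real $r\times d$ matrix whose columns have length at most one, and let $p\ge2$. There is a coupling of $X$ with a Gaussian vector $Z$ of the same mean and covariance such that*
$$\|u\cdot V(X-Z)\|_p\le C\,p\,\sqrt{\log d}\;|u|\qquad\text{for all }u\in\mathbb R^r .$$

The proof is in Appendix A.2. Its main input is a bound on the third cumulants
$$\kappa(f,g,h)=\mathbb E\big[(f\cdot\bar X)(g\cdot\bar X)(h\cdot\bar X)\big],\qquad \bar X=X-\mathbb EX .$$

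**Lemma 2 (Third Cumulants).** *If $X\in\{0,1\}^d$ is homogeneous and SR, then for all $f,g,h\in\mathbb R^d$,*
$$|\kappa(f,g,h)|\le40\,\max_a|g_a|\,\sqrt{\operatorname{Var}(f\cdot X)\operatorname{Var}(h\cdot X)} .$$

The lemma is proved in Appendix A.1. It is a generalized self-concordance inequality, in the sense of Bach [1], for the logarithmic Laplace transform of $X$. The right side involves the actual variances, which for scheduled or determinantal traffic can be far smaller than the corresponding Poisson variances.

**Theorem 2 (Strong Approximation of Traffic).** *Let $n\ge2$, and let $\xi$ be an SR traffic of population $n$ on $\mathbb R^k\times[0,1]$. Put*
$$A(t)=\int y\,\mathbf 1_{\{s\le t\}}\,\xi(ds,dy),\qquad t\in\mathbb R^k.$$
*For each $x\ge1$, there is a coupling of $\xi$ with a Gaussian process $G$ that has the mean and covariance of $A$, such that*
$$\mathbb P\Big(\sup_t|A(t)-G(t)|>C_k(\log n)^{k+1/2}(\log n+x)\Big)\le e^{-x}. \tag{2}$$
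*For $k=1$, the paths of $G$ are right continuous with left limits.*

The proof is in Appendix A.3.

**Remarks.** 1. With $k=1$ and $x=2\log n$, the error is $O((\log n)^{5/2})$ outside an event of probability $n^{-2}$. No general bound of order $o(\log n)$ is possible, even for i.i.d. uniform points [10, Section 4.4].

2. The couplings depend on $p$ and $x$, respectively.

3. Theorem 1 applies to any family of linear statistics. Suppose that an $m\times d$ matrix factors as $F=UV$, where the rows of $U$ have length at most $\gamma$ and the columns of $V$ have length at most one. Take $p=x+\log m$ with $x\ge2$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\max_i|(F(X-Z))_i|\le C\gamma\sqrt{\log d}\,(\log m+x).$$

### 3.2. Fluid and Diffusion Limits

For SR traffic, the limit theorems postulated in [15], with centering at the exact mean, reduce to the convergence of two moments.

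**Corollary 1.** *Let $A^n$ be the counting function of an SR traffic of population $n$ on $\mathbb R$. Suppose that $F_n=\mathbb EA^n/n$ converges pointwise to a continuous distribution function $\bar F$, and that $n^{-1}\operatorname{Cov}(A^n(s),A^n(t))$ converges for all $s,t$. Then $A^n/n\to\bar F$ uniformly, almost surely. Moreover, $(A^n-\mathbb EA^n)/\sqrt n$ converges weakly, in the uniform norm, to the continuous centered Gaussian process with the limiting covariance.*

*Proof.* Take $G^n$ from Theorem 2 with $x=2\log n$, and put $\zeta_n=(G^n-\mathbb EA^n)/\sqrt n$. By Lemma 1,
$$\mathbb E(\zeta_n(t)-\zeta_n(s))^2\le2|F_n(t)-F_n(s)|.$$
Since $\bar F$ is continuous, $F_n\to\bar F$ uniformly. Dudley's entropy bound [18] therefore shows that $\mathbb E\sup|\zeta_n|$ is bounded and that $(\zeta_n)$ is asymptotically equicontinuous for the pseudometric $|\bar F(t)-\bar F(s)|$. Its covariances converge, so it converges weakly, and (2) transfers the limit to $A^n$. By Gaussian concentration and (2), the probabilities $\mathbb P(\sup|A^n-\mathbb EA^n|>n^{3/4})$ are summable. The Borel–Cantelli lemma gives the first claim. ∎

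### 3.3. The Workload Process

Put $\varepsilon(n,x)=(\log n)^{3/2}(\log n+x)$.

**Theorem 3 (Workload).** *Suppose that the pairs $(T_i,\nu_i)$ form an SR traffic of population $n\ge2$ on $[-T_0,\infty)\times[0,b]$. Let $x\ge1$.*

*(i) There is a coupling with a Gaussian process $G$ that has the mean and covariance of $A$ such that, with probability at least $1-e^{-x}$,*
$$\sup_t|\mathcal W(t)-\Phi(G-c)(t)|\le Cb\,\varepsilon(n,x)$$
*simultaneously for all capacity profiles $c$.*

*(ii) Two such traffics whose input processes have the same mean and covariance can be coupled so that, with probability at least $1-2e^{-x}$, their workloads differ by at most $Cb\,\varepsilon(n,x)$ for all $t$ and all $c$.*

*Proof.* For (i), apply Theorem 2 with weights $\nu_i/b$ and use the Lipschitz property of $\Phi$. For (ii), generate both traffics from their conditional laws given the same path of $G$. ∎

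**Remarks.** 1. By Proposition 1 below, the hypothesis holds if the epochs are SR and the requirements are drawn independently from laws on $[0,b]$, which may depend on the epoch. Suppose the requirements are i.i.d. with mean $\bar\nu$ and variance $\sigma^2$, and let $A_0$ count the arrivals. Then $G$ has mean $\bar\nu\,\mathbb EA_0$ and covariance
$$\bar\nu^2\operatorname{Cov}(A_0(s),A_0(t))+\sigma^2\,\mathbb EA_0(s\wedge t).$$

2. For i.i.d. epochs, the workload fluctuates on the scale $n^{1/2}$ in overload and on the scale $n^{1/3}$ in the critical regime of [3]. The error in Theorem 3 is negligible on both scales, including at the times when the regime changes.

## 4. Transitory Traffic Models

**Proposition 1.** *The class of SR traffics is closed under the following operations:*

*(a) superposition of independent traffics;*

*(b) restriction to a Borel set;*

*(c) conditioning on any value of $\xi(E)$ that has positive probability;*

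*(d) moving the points independently, according to a Markov kernel $\pi$ into a Polish space.*

*Proof.* Parts (a) and (b) follow from (F1), and (c) follows from (F1), (F2) and (F4). For (d), fix a partition $F_1,\dots,F_J$ of the new space. The new generating polynomial is
$$\mathbb E\prod_{e\in\xi}\Big(\sum_j\pi(e,F_j)z_j\Big).$$
Suppose first that the probability vector $(\pi(e,F_j))_j$ takes finitely many values. Then this is a generating polynomial of $\xi$ evaluated at convex combinations of the $z_j$, so it is stable. The general case follows by uniform approximation and (F1), since the limit equals one at $z=\mathbf 1$. ∎

Operation (d) includes independent delays and independent marks. Together with (b), it includes independent no-shows.

### 4.1. Independent and Scheduled Arrivals

A single customer has a linear generating polynomial with non-negative coefficients, which is stable. By (a), the general $\Delta_{(i)}$ model is SR for arbitrary laws of the individual epochs. No regularity in the customer index is needed.

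Scheduled arrivals with independent unpunctuality are a special case. Suppose that $n$ appointments are equally spaced and that each customer arrives uniformly within a window of $K$ slots, where $1\ll K\ll n$. In the interior of the schedule, the counting function has variance of order $K$, so its limit on the $\sqrt n$ scale is zero. The error in Theorem 2 is of smaller order than these fluctuations as soon as $K\gg(\log n)^5$.

### 4.2. Conditioned Traffic

Take any SR traffic, keep the arrivals before a closing time, and condition on their number. By (b) and (c), the result is SR. Theorem 2 applies with the conditional mean and covariance, and its constants do not depend on the probability of the conditioning event. A conditioned Poisson process is an i.i.d. sample, so it is also covered.

Another example arises in booking. Let customers choose among finitely many slots independently, with individual preferences, and condition on their choices being distinct. Up to normalization, the generating polynomial of the occupied slots is the multi-affine part of a product of linear forms. It is stable by [9].

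### 4.3. Interacting Traffic

Let $\xi$ be determinantal, with a Hermitian kernel $0\le\mathcal K\le I$ of rank at most $n$. Its generating polynomial is
$$\det\Big(I-\mathcal K+\sum_jz_j\,\mathcal K^{1/2}\mathbf 1_{E_j}\mathcal K^{1/2}\Big),$$
computed on the range of $\mathcal K$. When all $\operatorname{Im}z_j>0$, the matrix has positive definite imaginary part and is invertible. Hence $\xi$ is SR.

Next, start from a deterministic appointment book, and let each pair of slots exchange its contents at its own Poisson rate. This is a symmetric exclusion process, and the set of occupied slots is SR at each fixed time [5, Section 5]. The edge set of a weighted random spanning tree of a finite graph is also SR [5]. Theorem 2 applies to these models for every placement of the slots or edges in $\mathbb R^k$.

## 5. Conclusions and Future Work

The strong Rayleigh property gives a pathwise Gaussian approximation with polylogarithmic error, uniformly over a large class of dependent finite-population traffic models.

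Three questions remain. The first is whether $O(\log n)$ holds on the line for the whole class. The second is whether the factor $\sqrt{\log d}$ can be removed from Theorem 1; in our proof it comes from the duration of the localization. The third is whether a version of Lemma 2 holds when the generating polynomial is zero-free only in a sector.

## Appendix A. Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 2

Let $P(z)=\mathbb E\prod_az_a^{X_a}$. For disjoint sets $I,B\subset\{1,\dots,d\}$, put $w(I,B)=\sum_{a\in I,\,b\in B}w_{ab}$.

*Step 1: functions with disjoint supports.* We claim that if $g,h\in[0,1]^d$ vanish outside $I$, then
$$|\kappa(g,h,\mathbf 1_B)|\le5\,w(I,B). \tag{3}$$
Consider the real rational function
$$\varphi(\zeta)=\sum_{b\in B}\frac{\partial_bP}{P}(\mathbf 1+\zeta h).$$
When all $\operatorname{Im}z_a>0$, the roots of $P$ in the variable $z_b$ lie in the closed lower half-plane, so $\operatorname{Im}(\partial_bP/P)\le0$. The polynomial $P(\mathbf 1+\zeta h)$ is a limit of the stable polynomials $P((1+i\epsilon)\mathbf 1+\zeta h)$, and it is positive for real $\zeta>-1$. Its roots are therefore real and at most $-1$. By continuity, $\operatorname{Im}\varphi\le0$ on the upper half-plane. The partial fraction expansion of such a function has the form
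$$\varphi(\zeta)=\alpha-\beta\zeta+\sum_j\frac{\rho_j}{\zeta+t_j},\qquad\beta,\rho_j\ge0,\quad t_j\ge1 .$$
It follows that $0\le\varphi''(0)\le-2\varphi'(0)$.

Since $h$ vanishes on $B$, for small real $\zeta$ the value $\varphi(\zeta)$ is the mean of $\mathbf 1_B\cdot X$ after tilting the law of $X$ by $e^{\theta\cdot X}$, where $\theta_a=\log(1+\zeta h_a)$. Differentiating gives
$$\varphi'(0)=-\sum_{a\in I}h_a\,w(\{a\},B),\qquad\varphi''(0)=\kappa(h,h,\mathbf 1_B)+\sum_{a\in I}h_a^2\,w(\{a\},B).$$
Thus $q(h):=\kappa(h,h,\mathbf 1_B)$ lies in $[-w(I,B),\,2w(I,B)]$. The identity
$$\kappa(g,h,\mathbf 1_B)=2q\big(\tfrac{g+h}2\big)-\tfrac12q(g)-\tfrac12q(h)$$
now proves (3).

*Step 2: level sets.* By homogeneity, covariances and third cumulants vanish when an argument is a constant vector. Fix $f\in\mathbb R^d$. For $s<t$, put $\omega(s,t)=w(\{f\le s\},\{f>t\})$. Write $f$ as a constant plus an integral of the indicators $\mathbf 1_{\{f>s\}}$, and use $\mathbf 1_{\{f>s\}}=\mathbf 1-\mathbf 1_{\{f\le s\}}$. This gives
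$$\operatorname{Var}(f\cdot X)=2\iint_{s<t}\omega(s,t)\,ds\,dt,$$
$$\kappa(g,f,f)=-2\iint_{s<t}\kappa\big(g,\mathbf 1_{\{f\le s\}},\mathbf 1_{\{f>t\}}\big)\,ds\,dt .$$

Suppose that $g\in[0,1]^d$. Let $\tau=(s+t)/2$, and split $g=g\mathbf 1_{\{f\le\tau\}}+g\mathbf 1_{\{f>\tau\}}$. Apply (3) to the first part with $I=\{f\le\tau\}$ and $B=\{f>t\}$. Apply it to the second with $I=\{f>\tau\}$ and $B=\{f\le s\}$. We obtain
$$|\kappa(g,f,f)|\le10\iint_{s<t}\big[\omega(\tau,t)+\omega(s,\tau)\big]\,ds\,dt=20\operatorname{Var}(f\cdot X),$$
because each of the two changes of variables has Jacobian $2$.

Shifting and scaling $g$ gives $|\kappa(g,f,f)|\le40\max_a|g_a|\operatorname{Var}(f\cdot X)$ for all $g$. Finally, a symmetric bilinear form that is bounded in absolute value on the diagonal by a positive semidefinite form satisfies the corresponding Cauchy–Schwarz bound. This proves the lemma. ∎

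### A.2. Proof of Theorem 1

By (F3), we may assume that $X$ is homogeneous, after doubling $d$ and adding zero columns to $V$. Put
$$T=8\log d,\qquad\lambda=pT .$$

*Step 1: localization.* Let $\theta_t=tX+\beta_t$, where $\beta$ is an independent standard Brownian motion in $\mathbb R^d$. Write $\mathbb E_t$ for conditional expectation given $(\theta_s)_{s\le t}$. Since $|X|^2$ is constant, Bayes' formula shows that the conditional law $\mu_t$ of $X$ is the original law tilted by $e^{\theta_t\cdot X}$. By (F1), $\mu_t$ is homogeneous and SR. Denote its mean, covariance matrix and third cumulant by $m_t$, $L_t$ and $\kappa_t$.

The innovation process $W_t=\theta_t-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $\theta$, and $d\mu_t(z)=\mu_t(z)(z-m_t)\cdot dW_t$; see [12, 19]. Itô's formula gives
$$dm_t=L_t\,dW_t,\qquad dL_t=\sum_a\kappa_t(e_a,\cdot,\cdot)\,dW^a_t-L_t^2\,dt .$$
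Define the symmetric $r\times r$ matrices
$$S_t=\lambda I+VL_tV^\top,\qquad\Gamma_t=VL_t^2V^\top,\qquad K_{a,t}=V\kappa_t(e_a,\cdot,\cdot)V^\top .$$
Omitting the time index, we have
$$dS=\sum_aK_a\,dW^a-\Gamma\,dt. \tag{4}$$

*Step 2: the size of the noise in (4).* We claim that, with $c_0=400\pi$,
$$\sum_a|K_av|^2\le c_0\,v^\top Sv\qquad\text{for all }v\in\mathbb R^r. \tag{5}$$
Fix $v$, and define $\mathcal T:\ell_\infty^d\to\ell_2^d$ by $(\mathcal Tg)_a=\kappa_t(e_a,V^\top v,g)$. By (1), $h^\top L_th\le|h|^2/2$. Lemma 2, applied to $\mu_t$, therefore gives $\|\mathcal T\|^2\le800\,v^\top Sv$.

The little Grothendieck inequality [24, Section 5] states that, for any such operator and any finite family $(g_j)$ in $\mathbb R^d$,
$$\sum_j|\mathcal Tg_j|^2\le\frac\pi2\,\|\mathcal T\|^2\,\max_a\sum_jg_j(a)^2 .$$
Take the $g_j$ to be the rows of $V$. The maximum is at most one, and the left side equals $\sum_a|K_av|^2$. This proves (5).

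*Step 3: the Lyapunov equation.* For a symmetric matrix $K$, put
$$\mathcal R(K)=\int_0^\infty e^{-sS}Ke^{-sS}\,ds .$$
This matrix is symmetric and satisfies $S\mathcal R(K)+\mathcal R(K)S=K$. Moreover,
$$|S^{1/2}\mathcal R(K)v|^2\le\frac12\int_0^\infty|Ke^{-sS}v|^2\,ds. \tag{6}$$
To see this, work in an eigenbasis of $S$ with eigenvalues $\sigma_j$, and let $y(s)=Ke^{-sS}v$. Cauchy–Schwarz gives $\sigma_j\big(\int e^{-s\sigma_j}y_j\,ds\big)^2\le\frac12\int y_j^2\,ds$, and we sum over $j$.

Now define
$$N_a=\mathcal R(K_a),\qquad H=\sum_aN_aSN_a,\qquad D=\sum_aN_a^2+\mathcal R(H).$$
By (6) and (5),
$$0\le v^\top Hv\le\frac{c_0}2\int_0^\infty v^\top Se^{-2sS}v\,ds=\frac{c_0}4|v|^2. \tag{7}$$
Applying (6) to $H$, and using (7) and $S\succeq\lambda I$, we also get
$$|S^{1/2}\mathcal R(H)v|\le C|v|/\sqrt\lambda. \tag{8}$$

*Step 4: construction of the Gaussian vector.* Let $U_t$ solve the linear matrix equation
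$$dU=-\sum_aN_aU\,dW^a+DU\,dt,\qquad U_0=I .$$
The coefficients are bounded and adapted, so the solution exists and has finite moments of all orders.

Apply Itô's formula to $U^\top SU$. The coefficient of $dW^a$ is $U^\top(K_a-N_aS-SN_a)U=0$. The drift is
$$U^\top\Big(DS+SD-\Gamma+\sum_a\big(N_aSN_a-N_aK_a-K_aN_a\big)\Big)U .$$
Substituting $K_a=SN_a+N_aS$ shows that the sum over $a$ equals
$$-H-\sum_a\big(N_a^2S+SN_a^2\big)=-(DS+SD).$$
The drift is therefore $-U^\top\Gamma U$, and
$$U_T^\top S_TU_T+\int_0^TU_t^\top\Gamma_tU_t\,dt=S_0. \tag{9}$$

Let $\eta$ be an independent standard Gaussian vector in $\mathbb R^r$, and set
$$Y=\int_0^TU_t^\top VL_t\,dW_t+U_T^\top S_T^{1/2}\eta .$$
For $u\in\mathbb R^r$, put $u_t=U_tu$ and $M_t=\int_0^tu_s^\top VL_s\,dW_s$. By (9), $\langle M\rangle_T+u_T^\top S_Tu_T=u^\top S_0u$. In particular, $\exp(iM_t+\frac12\langle M\rangle_t)$ is a bounded martingale on $[0,T]$. Integrating out $\eta$ gives
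$$\mathbb Ee^{iu\cdot Y}=e^{-u^\top S_0u/2}\,\mathbb Ee^{iM_T+\langle M\rangle_T/2}=e^{-u^\top S_0u/2}.$$
Thus $Y$ is exactly Gaussian, with covariance $\lambda I+VL_0V^\top$. By sampling from a conditional law, we may write
$$Y=V(Z-m_0)+\sqrt\lambda\,\eta',$$
where $Z\sim N(m_0,L_0)$ and $\eta'$ is standard Gaussian. This defines the coupling, which does not depend on $u$.

Fix $u$ with $|u|=1$, and put $\delta_t=u_t-u$. Since $m_T-m_0=\int_0^TL_t\,dW_t$,
$$\begin{aligned}u\cdot V(Z-X)={}&\int_0^T\delta_t^\top VL_t\,dW_t+\delta_T^\top S_T^{1/2}\eta\\&+u^\top S_T^{1/2}\eta-u\cdot V(X-m_T)-\sqrt\lambda\,u\cdot\eta' .\end{aligned} \tag{10}$$
We show that each of the five terms has $L^p$ norm at most $C\sqrt{p\lambda}=Cp\sqrt T$. This is immediate for the last term.

*Step 5: the cost of the feedback.* Put
$$Q_t=\delta_t^\top S_t\delta_t+\int_0^t\delta_s^\top\Gamma_s\delta_s\,ds,\qquad R_t=\lambda+Q_t .$$
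Since $S\succeq\lambda I$,
$$|S^{1/2}\delta_t|^2\le R_t,\qquad|\delta_t|^2\le R_t/\lambda,\qquad|u_t|^2\le2R_t/\lambda. \tag{11}$$
By Itô's formula, $dR_t=b_t\,dt+\sum_a\chi_{a,t}\,dW_t^a$, where
$$\chi_a=\delta^\top K_a\delta-2\delta^\top SN_au_t,$$
$$b=u_t^\top Hu_t+2\delta^\top SDu_t-2\sum_a\delta^\top K_aN_au_t .$$
Since $\sum_aK_aN_a=S\sum_aN_a^2+H$, the drift simplifies to
$$b=u_t^\top Hu_t-2\delta^\top Hu_t+2\delta^\top S\,\mathcal R(H)u_t .$$
By (7), (8) and (11), $|b|\le CR/\lambda$. By (5), (7) and (11),
$$\sum_a\chi_a^2\le2|\delta|^2\sum_a|K_a\delta|^2+8\,|S^{1/2}\delta|^2\,u_t^\top Hu_t\le CR^2/\lambda .$$
Another application of Itô's formula gives
$$\frac d{dt}\mathbb ER_t^{p/2}\le\frac{Cp^2}\lambda\,\mathbb ER_t^{p/2}.$$
As $R_0=\lambda=pT$, Grönwall's lemma yields $\|R_T\|_{p/2}\le\lambda e^{CpT/\lambda}\le C\lambda$.

A continuous martingale $M$ started at zero satisfies $\|M_T\|_p\le C\sqrt p\,\|\langle M\rangle_T^{1/2}\|_p$ for $p\ge2$ [6]. The first term in (10) has quadratic variation at most $Q_T$. The second is conditionally Gaussian with variance at most $Q_T$. Both therefore have $L^p$ norm at most $C\sqrt{p\lambda}$.

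*Step 6: the randomness left at time $T$.* Put $\hat X_a=\mathbf 1_{\{\theta_{T,a}>T/2\}}$, and let $\mathcal E$ be the number of indices with $\hat X_a\ne X_a$. Given $X$, these errors are independent, and each has probability at most $e^{-T/8}=1/d$. Hence $\mathbb Ee^{\mathcal E}\le e^{e-1}$ and $\|\mathcal E\|_p\le Cp$.

The entries of $V^\top u$ lie in $[-1,1]$, so $|u\cdot V(X-\hat X)|\le\mathcal E$. Since $m_T-\hat X=\mathbb E_T(X-\hat X)$, conditional Jensen gives
$$\|u\cdot V(X-m_T)\|_p\le2\|\mathcal E\|_p\le Cp .$$
Finally, (1) applied to $\mu_T$ gives
$$u^\top S_Tu\le\lambda+2\sum_a(L_T)_{aa}\le\lambda+2\,\mathbb E_T\mathcal E .$$
Hence $\|u^\top S_T^{1/2}\eta\|_p\le C\sqrt{p(\lambda+p)}\le C\sqrt{p\lambda}$. All five terms in (10) are now bounded, and the theorem follows. ∎

### A.3. Proof of Theorem 2

Put $f_t(s,y)=y\mathbf 1_{\{s\le t\}}$. Let $\zeta(f)$ be the centered Gaussian field with the covariance of $\xi(f)$, so that $G(t)=\Lambda(f_t)+\zeta(f_t)$. By Lemma 1, the canonical metric of $\zeta$ is at most $\sqrt2$ times that of $L^2(\Lambda)$.

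*Step 1: partitions.* Fix $\epsilon\in(0,1]$. Cut each of the $k$ axes at quantiles of the corresponding marginal of $\Lambda$, treating each cut point as a separate interval. This produces at most $2n/\epsilon^2+1$ intervals per axis, and each one that is not a single point has marginal mass at most $\epsilon^2$.

If $t$ and $t'$ lie in the same interval on every axis, then $\Lambda((f_t-f_{t'})^2)\le k\epsilon^2$. Thus $\{f_t\}$ is covered by $(2n/\epsilon^2+1)^k$ balls of radius $\sqrt k\,\epsilon$ in $L^2(\Lambda)$. By Dudley's theorem [18], $\zeta$ has a version that is uniformly continuous on this class, and we use that version. For $k=1$, the map $t\mapsto f_t$ is right continuous with left limits in $L^2(\Lambda)$, so $G$ has the stated path regularity.

*Step 2: discretization.* Use the partitions with $\epsilon=1$, which have at most $J=2n+1$ intervals each. Define $\tilde f_t$ from $f_t$ by replacing $y$ with $\lfloor ny\rfloor/n$, and replacing each half-line $(-\infty,t_j]$ with the union of the intervals that it contains. There are at most $(J+1)^k$ distinct functions $\tilde f_t$.

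Call the inverse image of a non-singleton interval under a coordinate projection a *slab*. There are at most $kJ$ slabs, each of $\Lambda$-mass at most one. The difference $f_t-\tilde f_t$ takes values in $[0,1]$, and it is at most $1/n$ outside a union of $k$ slabs. Consequently,
$$\sup_t|(\xi-\Lambda)(f_t-\tilde f_t)|\le1+k+k\max_{\text{slabs }B}\xi(B).$$
By Lemma 1 and a union bound, this is at most $C_k(\log n+x)$ with probability at least $1-e^{-x}/3$.

The Gaussian variables $\zeta(f_t-\tilde f_t)$ have variance at most $2(1+k)$. By Step 1, their index class has covering numbers at most $(C_kn/\epsilon)^{2k}$ for $\epsilon\le1$. Dudley's bound and Gaussian concentration give
$$\sup_t|\zeta(f_t-\tilde f_t)|\le C_k\sqrt{\log n+x}$$
with probability at least $1-e^{-x}/3$.

*Step 3: coupling the cell counts.* A *cell* is specified by one interval on each axis and one value of $\lfloor ny\rfloor$. By (F2), the cell counts have the law of the block sums of an SR vector $X\in\{0,1\}^d$, with $d\le n(n+1)J^k$. Each coordinate $a$ inherits from its cell a rounded weight $y_a\in[0,1]$ and a position $i(a)\in\{1,\dots,J\}^k$.

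Let $\ell=\lceil\log_2J\rceil+1$, and consider the dyadic intervals of $\{1,\dots,2^{\ell-1}\}$. Index the rows of $V$ by the products $B$ of $k$ such intervals, and put
$$V_{B,a}=\ell^{-k/2}\,y_a\,\mathbf 1_{\{i(a)\in B\}}.$$
Each position lies in $\ell^k$ boxes, so the columns have length at most one. A product of initial segments is a disjoint union of at most $\ell^k$ boxes. Hence $\xi(\tilde f_t)=v_t\cdot VX$ for a vector $v_t$ with $|v_t|\le\ell^k$.

Apply Theorem 1 with $p=x+\log3+k\log(J+1)$. Markov's inequality and a union bound give
$$\max_t|v_t\cdot V(X-Z)|\le Cp\sqrt{\log d}\;\ell^k\le C_k(\log n)^{k+1/2}(\log n+x)$$
with probability at least $1-(J+1)^ke^{-p}=1-e^{-x}/3$.

Now generate $\xi$ from its conditional law given that its cell counts are the block sums of $X$. Likewise, generate $\Lambda+\zeta$ from its conditional law given that its values on the cells are the block sums of $Z$. Both have the correct marginal laws, and
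$$A(t)-G(t)=v_t\cdot V(X-Z)+(\xi-\Lambda)(f_t-\tilde f_t)-\zeta(f_t-\tilde f_t).$$
Combining the three bounds proves (2). ∎
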